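\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,enumerate,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\PF}{\mathrm{PF}_\nu}
\newcommand{\done}{\hfill$\blacksquare$}
\allowdisplaybreaks

\begin{document}

\title{Federated Learning over Proportional-Fair Wireless Networks: The Exact Price of Using Client Selection Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Most designs for wireless federated learning (FL) allocate bandwidth and power to the clients. A server that trains over a commercial network cannot do this. It only chooses which clients upload, and the network's scheduler divides the resources among them. This paper determines what the restriction costs when the scheduler is proportional fair (PF). For $K$ clients, the worst-case upload slowdown relative to the optimal allocation of the same resources is exactly
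$\rho_K=\sum_{k=1}^K(\sqrt{k}-\sqrt{k-1})^2\le 1+\frac14\ln K$,
which is below $1.58$ for ten clients. The result holds for ideal PF scheduling on convex rate regions. It also holds for the moving-average PF scheduler with i.i.d.\ slots and random transmission failures, in the limit of long uploads and a long averaging window. In that model the worst case is attained with correlated failures, and it extends to the time to accuracy of a stochastic learning problem. Among ideal schedulers that maximize the sum of a smooth, increasing, strictly concave utility, only PF attains $\rho_K$. We further propose FedSweep, a selection rule that observes only delivered rates and comes within the factor $\rho_K$ of the best joint selection and allocation for every weighted throughput. In the ideal model, it delivers asymptotically label-balanced data at the same price.
\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

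\section{Introduction}

In federated learning (FL) at the wireless edge, clients send their updates over uplinks that are shared and prone to failure. When the clients hold different classes, the uplink affects both the speed of training and the mixture of data on which the model is trained. The usual response is to optimize client selection together with bandwidth, power or quantization \cite{chen,fedtoe,xu,perazzone}.

Wang, Ji, Zhou, Xiao and Chang \cite{fedcote} pointed out that such designs are hard to deploy. Clients reach the server through 4G, 5G and Wi-Fi networks that the server cannot reconfigure. Their method, \texttt{FedCote}, therefore changes only the selection probabilities, so that the labels of the received data match the global label distribution.

This raises a question that a convergence bound stated in iterations cannot answer: \emph{how much time does the server lose by giving up resource allocation?} A large loss would justify the effort of cross-layer design. A small loss would limit what any such design can gain. We answer the question for networks that use proportional-fair (PF) scheduling, the standard model of a cellular scheduler \cite{vtl}.

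\subsection{Related work}

The designs in \cite{chen,fedtoe,xu,perazzone} optimize resources for specific channel models. Yang et al.\ \cite{yang} compared FL under random, round-robin and PF scheduling in a stochastic-geometry model. The comparison of allocation and selection in \cite[Section 4.1]{fedcote} concerns their ability to remove bias. To our knowledge, none of these works bounds the gap in time between the two approaches.

Kelly \cite{kelly} showed that weighted PF reaches the system optimum when users can choose their weights. Our server can only switch a client on or off. The moving-average scheduler converges to the PF rates when all users stay backlogged \cite{kushner,stolyar}, but it can be unstable for feasible arrival rates \cite{andrews}. When all users stay active, its loss in total throughput can be polynomial in their number \cite{bertsimas}.

The closest results come from non-clairvoyant scheduling, where job sizes are unknown. Im, Kulkarni and Munagala \cite{im} analyzed PF under general packing constraints. Lindermayr, Liu and Megow \cite{lindermayr} used PF to obtain a logarithmic competitive ratio, optimal in order, for the completion times of groups of jobs. Robert and Schabanel \cite{robert} treated equal sharing of processors. Thus the \emph{order} $O(\log K)$ for finishing a fixed batch under ideal PF is known. Those results do not determine the power of selection. Our server knows the demands, may hold clients back, may exploit the scheduler's memory, and may have to discover which clients are worth serving.

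Our proofs use several classical tools. These are the first-order condition for PF \cite{kelly}, the greedy vertices of a polymatroid \cite{edmonds}, and dual ascent. The coefficients $\sqrt{k}-\sqrt{k-1}$ are those of a Lorentz norm \cite{lorentz}. The passage from weighted throughput to label balance uses Neely's drift-plus-penalty method and his frame-based benchmark \cite{neely}.

\subsection{Contributions}

Throughout, let
\begin{equation}
a_k=\sqrt{k}-\sqrt{k-1},\qquad \rho_K=\sum_{k=1}^K a_k^2 .
\end{equation}
Our main contributions are listed below.
\begin{enumerate}[1)]
\item \textbf{The exact price of selection}: The worst-case upload slowdown on PF networks with $N$ clients is $\rho_N$. We prove this for the ideal scheduler, and asymptotically for the moving-average scheduler with random failures. The lower bound for the latter covers every selection policy based on past slots. It also bounds the time to accuracy of a learning problem in which each upload carries one stochastic gradient.
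\item \textbf{A characterization of PF}: Among ideal schedulers based on a smooth, increasing, strictly concave utility, PF alone has price $\rho_N$. The price of every other one is either logarithmic in $N$ or equal to $N$, and we give the criterion.
\item \textbf{\texttt{FedSweep}}: We give a selection rule that attains the factor $\rho_N$ for every weighted throughput. It needs no channel model, no failure probabilities and no separate exploration phase.
\item \textbf{Label balance}: In the ideal model, \texttt{FedSweep} drives the label divergence of \cite{fedcote} to zero while keeping, asymptotically, a $1/\rho_N$ share of the best label-balanced throughput. The channel may change between blocks, provided the benchmark balances its labels over short frames.
\end{enumerate}

\textbf{Synopsis:} Section \ref{sec:model} describes the models. Section \ref{sec:price} determines the price of selection. Section \ref{sec:sweep} presents \texttt{FedSweep}. Section \ref{sec:num} gives numerical values, and Section \ref{sec:conc} concludes. Longer proofs are in the appendices, and Table \ref{tab:not} lists the notation.

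\begin{table}[t]
\centering
\caption{Main notation}\label{tab:not}
\begin{tabular}{ll}
\toprule
\textbf{Notation} & \textbf{Description}\\
\midrule
$N$; $\cK$, $K$ & Number of clients; a cohort and its size\\
$S$, $y(S)$ & Currently selected clients and the rates they receive\\
$\cR$ & Rates attainable by resource allocation\\
$b$, $T^*(b)$ & Upload demands and the optimal time to deliver them\\
$r_i(t)$, $\theta_i(t)$, $\nu$ & Delivery in slot $t$, its moving average, and the scheduler parameter\\
$\lambda_i$ & Value of one upload from client $i$\\
$\alpha_{i,c}$, $\alpha_{g,c}$ & Local and global proportions of class $c$\\
\bottomrule
\end{tabular}
\end{table}

\section{FL without Resource Allocation}\label{sec:model}

\subsection{Uplink with Transmission Failures}

A server minimizes $F(\mathbf w)=\sum_{i=1}^Np_iF_i(\mathbf w)$. In one iteration it needs an amount $b_i>0$ of data from each client $i$ of a cohort $\cK$. The amounts may differ, for instance because rare classes require more mini-batch gradients. Lost data are sent again.

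The \emph{slotted model} has three steps in each slot $t=0,1,\ldots$
\begin{enumerate}[1)]
\item \textbf{Selection}: Using the past, the server chooses a set $S_t\subseteq[N]$. Each selected client has one uplink flow.
\item \textbf{Allocation}: A channel state $\omega_t$ is drawn from a fixed law, independently of the past. The network observes it and chooses an action $A$. An action specifies bandwidths, powers, code rates and any other radio parameters. States and actions range over finite sets.
\item \textbf{Transmission}: Each $i\in S_t$ delivers a random amount $r_i(t)\in[0,1]$ with conditional mean $\mu_i(\omega_t,A)$. A failure gives $r_i(t)=0$. Unselected clients deliver nothing.
\end{enumerate}
Failures may be correlated across clients. The \emph{rate region} is
\[
\cR=\{x\ge0:\ x\le\E[\mu(\omega,A)]\text{ for some randomized choice of $A$ given $\omega$}\}.
\]
It is compact, convex and closed under decreasing coordinates. We assume that it contains a positive vector. Put
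\[
T^*(b)=\min\{\tau:\ b/\tau\in\cR\}.
\]
The conditional mean delivery in every slot lies in $\cR$. By optional stopping, even a server that controls the actions needs at least $T^*(b)$ slots in expectation. By the law of large numbers, it attains this time asymptotically for large demands. We use $T^*(b)$ as the benchmark.

\subsection{Network Scheduler}

The scheduler $\PF$, with $0<\nu\le1/8$, chooses the action that maximizes $\sum_{i\in S_t}\mu_i(\omega_t,A)/\theta_i(t)$. Ties are broken in a fixed order. For all clients it then updates
\begin{equation}\label{eq:theta}
\theta_i(t+1)=(1-\nu^2)\theta_i(t)+\nu^2\big(r_i(t)+\nu\big),\qquad \theta_i(0)\in[\nu,1+\nu].
\end{equation}
This is the usual moving average with window $\nu^{-2}$. The offset $\nu$ prevents division by zero.

The \emph{ideal model} averages out the slots. Time and data are continuous, and the region is any set with the properties listed above. While the set $S$ is selected, its members receive rates $y_i(S)$ and the other clients receive zero. For the ideal PF scheduler,
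\begin{equation}
y(S)=\arg\max\Big\{\sum_{i\in S}\ln y_i:\ y\in\cR,\ y_i=0\text{ for }i\notin S\Big\}.
\end{equation}

Let $T_{\rm sel}(b)$ be the least expected time in which a selection policy delivers $b$. The \emph{price of selection} on a given network is
\[
\sup_b\frac{T_{\rm sel}(b)}{T^*(b)}\quad\text{(ideal model)},\qquad
\sup_b\ \limsup_{\nu\to0}\ \limsup_{m\to\infty}\frac{T_{\rm sel}(mb)}{T^*(mb)}\quad\text{(slotted model)}.
\]

\section{How Much Does Selection Alone Cost?}\label{sec:price}

\subsection{Fair Networks}

In the ideal model, our upper bounds use only the following property.

\begin{assumption}\label{as:fair}
The network is $\kappa$-fair relative to $\cR$, where $\kappa\ge1$: for every $S$, the rates $y_i(S)$, $i\in S$, are positive and
\begin{equation}\label{eq:fair}
\sum_{i\in S}\frac{x_i}{y_i(S)}\le\kappa|S|\qquad\text{for all }x\in\cR .
\end{equation}
\end{assumption}

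\begin{proposition}\label{prop:fair}
Assumption \ref{as:fair} holds in the following cases.
\begin{enumerate}[(i)]
\item \textbf{Ideal PF} has $\kappa=1$.
\item \textbf{Equal bandwidth} has $\kappa=2$. Here $y_i(S)=f_i(W/|S|)$, where $f_i$ is concave and increasing with $f_i(0)=0$. The benchmark may time-share between arbitrary divisions of $W$. Shannon rates at fixed powers are an example.
\item \textbf{PF shared with other traffic} has $\kappa=1+\gamma$. Here ideal PF also serves any number of permanently backlogged flows. The benchmark consists of those $x$ for which serving any group $S$ at the rates $(x_i)_{i\in S}$ lowers the best attainable sum of log-rates of the other flows by at most $\gamma|S|$.
\item \textbf{Separate cells or standards}, each of them $\kappa$-fair, form a network that is $\kappa$-fair relative to the product of their regions.
\end{enumerate}
\end{proposition}

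\emph{Proof:} See Appendix \ref{app:fair}. \done

\subsection{Upper Bound}

Inequality \eqref{eq:fair} allows one client to receive only a $1/K$ share of its benchmark rate. The next lemma shows that this cannot continue for long if clients leave when they are done.

\begin{lemma}\label{lem:key}
Let $S(t)$, $0\le t<T$, be nonempty subsets of a $K$-element set that shrink with $t$. Let each $i\in S(t)$ have a speed $d_i(t)>0$, with $\sum_{i\in S(t)}1/d_i(t)\le\kappa|S(t)|$. Suppose that, for every $i$, the integral of $d_i$ over the time that $i$ spends in $S(t)$ is at most $\tau$. Then $T\le\kappa\rho_K\tau$.
\end{lemma}

\emph{Proof:} Number the elements in reverse order of departure, so that each $S(t)$ has the form $\{1,\ldots,k\}$. Since $a_1+\cdots+a_k=\sqrt k$, the Cauchy--Schwarz inequality gives
\[
k\le\Big(\sum_{i\le k}a_i^2d_i(t)\Big)\Big(\sum_{i\le k}\frac1{d_i(t)}\Big)\le\kappa k\sum_{i\le k}a_i^2d_i(t).
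\]
Divide by $k$ and integrate over $[0,T)$. \done

The \emph{batch rule} selects the whole cohort at once and deselects each client when its demand has arrived.

\begin{theorem}\label{thm:upper}
Let $T$ be the time that the batch rule takes for a cohort of size $K$.
\begin{enumerate}[(a)]
\item Under Assumption \ref{as:fair}, $T\le\kappa\rho_KT^*(b)$.
\item In the slotted model with $\PF$, let $x_{\min}=\min_{i\in\cK}b_i/T^*(b)$ and $\nu\le x_{\min}/(8\rho_K)$. Then
\[
\E[T]\le\frac{\rho_K}{1-4\rho_K\nu/x_{\min}}\left(T^*(b)+\frac{7\ln(2/\nu)}{\nu^2x_{\min}}\right).
\]
\end{enumerate}
\end{theorem}

\emph{Proof:} For (a), put $x=b/T^*(b)$ and apply Lemma \ref{lem:key} with $d_i=y_i(S)/x_i$ and $\tau=T^*(b)$. For (b), see Appendix \ref{app:upper}. \done

\begin{corollary}\label{cor:fl}
Consider any synchronous FL algorithm that waits for prescribed uploads from at most $K$ clients per iteration. Suppose that Assumption \ref{as:fair} holds in each iteration, with a region that may change between iterations. Then selection alone produces the same iterates as optimal resource allocation, with at most $\kappa\rho_K$ times the upload time. If the benchmark may overlap uploads with local computations of fixed durations, the ratio of total training times is at most $1+\kappa\rho_K$.
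\end{corollary}

\emph{Proof:} Start the batch rule when the last client has finished computing. The benchmark's iteration lasts at least until that moment, and it also lasts at least $T^*(b)$. \done

\subsection{Matching Lower Bound}

A server could try to improve on the batch rule by staggering the clients. It could also switch them rapidly in order to manipulate the averages $\theta_i$. Neither helps in the worst case.

Define the polymatroid
\[
\cP=\Big\{x\in\mathbb R_+^N:\ \sum_{i\in S}x_i\le\sqrt{|S|}\text{ for all }S\Big\}.
\]
It contains $a=(a_1,\ldots,a_N)$. Up to scale, this region arises from transmission failures alone. In the \emph{square-root network}, the state is the set $\cU$ of working links. The network serves one client per slot, and that client delivers one upload if its link works. For nonempty $B\subseteq[N]$, let
\[
\Pr(\cU=B)=\frac1{2\sqrt{\pi N}}\int_0^\infty(1-e^{-s})^{|B|}e^{-s(N-|B|)}s^{-3/2}\,ds .
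\]
The variable $s$ acts as a common shadowing level. The identity $\int_0^\infty(1-e^{-ks})s^{-3/2}ds=2\sqrt{\pi k}$ gives
\begin{equation}\label{eq:sqrt}
\Pr(\cU\cap S\ne\emptyset)=\sqrt{|S|/N}.
\end{equation}
In particular, the probabilities sum to one. Under any fixed priority order, the $k$th client receives the rate $a_k/\sqrt N$.

Call a scheduler on this network \emph{even-handed with parameter $\nu$} if it has the following property. Whenever $i,j\in S_t$ and $\theta_i(t)<\theta_j(t)$, the expected delivery of $i$ given the past is at least that of $j$. The scheduler $\PF$ is even-handed, because it gives priority in increasing order of $\theta_i$. So is every scheduler that gives all selected clients the same expected service.

\begin{theorem}\label{thm:lower}
\begin{enumerate}[(a)]
\item On the region $\cP$, ideal PF has $T_{\rm sel}(a)\ge\rho_NT^*(a)$.
\item On the square-root network, let the scheduler be even-handed with parameter $\nu\le1/8$, and put $\delta=2N^{3/2}\nu$. The demands $b=\tau a/\sqrt N$ satisfy $T^*(b)\le\tau$, while
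\[
T_{\rm sel}(b)\ge\frac{\rho_N\tau-3N\nu^{-2}}{1+\delta}.
\]
\item In the setting of (b), let $F_i(w)=\frac12(w-m_i)^2$ with independent $m_i\sim\mathcal N(0,1)$. Let $p_i=a_i^{3/2}/Z$, where $Z=\sum_ia_i^{3/2}$. Each upload carries one gradient at a point chosen by the server, with independent $\mathcal N(0,1)$ noise, and the scheduler does not read it. After $T$ slots, a fixed priority allocation allows an output $\hat w$ with
\[
\E|\nabla F(\hat w)|^2\le\frac{\sqrt N\rho_N}{Z^2\,T}.
\]
Every selection policy and every learning algorithm have
\[
\E|\nabla F(\hat w)|^2\ge\frac{\sqrt N\rho_N^2}{Z^2\big((1+\delta)T+4N\nu^{-2}\big)}.
\]
\end{enumerate}
\end{theorem}

\emph{Proof:} See Appendix \ref{app:lower}. \done

Theorems \ref{thm:upper} and \ref{thm:lower} together give our main result.

\begin{corollary}\label{cor:main}
In both the ideal and the slotted model, the largest price of selection over PF networks with $N$ clients is exactly $\rho_N$.
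\end{corollary}

Three consequences are worth noting.
\begin{itemize}
\item First, the upper bound does not depend on the physical layer. It limits the gain in upload time from every allocation scheme that uses the actions available to the PF scheduler.
\item Second, the loss is not caused by ignorance of the channel. In Theorem \ref{thm:lower}(a), the network is deterministic and the server knows it completely.
\item Third, a better learning algorithm cannot always recover the loss. In Theorem \ref{thm:lower}(c), the ratio of the times needed for a given accuracy is at least $\rho_N/(1+\delta)$ in the limit of high accuracy.
\end{itemize}

\subsection{Special Role of Proportional Fairness}

Let $U$ be increasing, strictly concave and continuously differentiable on $(0,\infty)$, extended to zero by its limit. The ideal $U$-scheduler maximizes $\sum_{i\in S}U(y_i)$ over the region. Let $\Pi_N(U)$ be the supremum of its price over all regions with $N$ clients, and put
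\[
\kappa_U=\frac{\sup_{y>0}yU'(y)}{\inf_{y>0}yU'(y)}\in[1,\infty].
\]

\begin{theorem}\label{thm:unique}
Let $N\ge2$.
\begin{enumerate}[(a)]
\item $\Pi_N(U)\ge\rho_N$, with equality if and only if $U$ is the logarithm up to a positive affine transformation.
\item If $\kappa_U<\infty$, then $\Pi_N(U)\le\kappa_U\rho_N$. If $\kappa_U=\infty$, then $\Pi_N(U)=N$.
\end{enumerate}
\end{theorem}

\emph{Proof:} See Appendix \ref{app:unique}. \done

\begin{remark}
Every utility $y^{1-\beta}/(1-\beta)$ with $\beta>0$ and $\beta\ne1$ has price $N$. This is the guarantee obtained by serving one client at a time. The examples that prove it use peak rates of very different magnitudes.
\end{remark}

\section{Client Selection without Channel Knowledge}\label{sec:sweep}

\subsection{Proposed FedSweep}

So far the demands were given. A joint design also decides who should upload, and it may replace a slow client by a fast one with similar labels. To compete with it, the server must find the useful clients without knowing $\cR$.

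Let one upload from $i\in\cK$ have value $\lambda_i>0$, and let $\lambda_i=0$ outside $\cK$. The best joint design earns value at the rate
\[
\mathrm{OPT}(\lambda)=\max_{x\in\cR}\lambda^\top x .
\]
Feedback is necessary here. On one time-shared channel with equal values and a single unknown fast client, every schedule fixed in advance can lose a factor arbitrarily close to $K$.

\texttt{FedSweep}, given in Algorithm \ref{alg}, starts with the whole cohort and gives each client the same budget. A client that contributes little value uses up its budget quickly and is deselected.

\begin{algorithm}[t]
\caption{\texttt{FedSweep} with values $\lambda$ and budget $\tau$}\label{alg}
\begin{algorithmic}[1]
\State Select $S=\cK$ and give every client the budget $\tau$;
\While{$S\ne\emptyset$}
\State Observe $v_i=\lambda_iy_i(S)$ for $i\in S$, and compute their mean $\bar v$;
\State Receive data, and decrease the budget of each $i\in S$ at the speed $\bar v/v_i$;
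\State As soon as a budget reaches zero, remove that client from $S$;
\EndWhile
\end{algorithmic}
\end{algorithm}

In the slotted model, the rule works in epochs of $J$ slots with $S$ fixed, and each budget starts at $n$. After an epoch, let $\bar r_i$ be the average delivery of client $i$ during it, and put $v_i=\lambda_i(\bar r_i+2\nu)$. The server subtracts $\bar v/v_i$ from the budget of each $i\in S$ and removes the clients whose budgets are no longer positive.

\begin{theorem}\label{thm:sweep}
\begin{enumerate}[(a)]
\item Under Assumption \ref{as:fair}, \texttt{FedSweep} ends within time $\rho_K\tau$ and collects value at least $\tau\,\mathrm{OPT}(\lambda)/\kappa$.
\item In the slotted model with $\PF$, normalize $\max_i\lambda_i=1$. Take $J\ge\nu^{-4}$ and $n\ge1/(\nu^2\min_{i\in\cK}\lambda_i)$, and put $\tau=nJ$. Then \texttt{FedSweep} ends within $(1+\nu)\rho_K\tau$ slots and collects expected value at least $\tau(\mathrm{OPT}(\lambda)-10K\rho_K\nu)$.
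\end{enumerate}
\end{theorem}

\emph{Proof:} The speeds $d_i=\bar v/v_i$ satisfy $\sum_{i\in S}1/d_i=|S|$, so Lemma \ref{lem:key} bounds the duration in (a). For any $x\in\cR$, inequality \eqref{eq:fair} gives
\begin{equation}\label{eq:dual}
\sum_{i\in S}\lambda_ix_id_i=\bar v\sum_{i\in S}\frac{x_i}{y_i(S)}\le\kappa\bar v|S|=\kappa\,\lambda^\top y(S).
\end{equation}
Every budget is used in full, so the left side integrates to $\tau\lambda^\top x$. The right side integrates to $\kappa$ times the collected value. For (b), see Appendix \ref{app:sweep}. \done

For ideal PF the factor is optimal. On $\cP$ with $K=N$ and $\lambda=a$, we have $\mathrm{OPT}(\lambda)\ge\rho_N$, while every selected set earns value at a rate of at most one (Appendix \ref{app:lower}).

\begin{remark}
A sweep also certifies its own quality. If it lasts for time $T$ in the ideal model, no allocation on that network exceeds its average rate of value by more than the factor $\kappa T/\tau$. A server can thus bound the possible benefit of reconfiguration from its own measurements.
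\end{remark}

\subsection{Label Balance in Static and Dynamic Scenarios}

We now return to the objective of \cite{fedcote}. Assume $\alpha_{g,c}>0$ for all classes. If client $i$ supplies a fraction $\beta_i$ of the received uploads, the label divergence is
\[
\chi^2=\sum_c\frac{(\sum_i\beta_i\alpha_{i,c}-\alpha_{g,c})^2}{\alpha_{g,c}}=\Big\|\sum_i\beta_ie_i\Big\|^2,\qquad
e_i=\Big(\frac{\alpha_{i,c}-\alpha_{g,c}}{\sqrt{\alpha_{g,c}}}\Big)_c .
\]
This is the quantity that multiplies the label-related bias in \cite[Theorem 1]{fedcote}.

Divide time into $M$ blocks of unit length. In block $\ell$, the network is $\kappa$-fair relative to a region $\cR_\ell$. The regions are arbitrary and unknown to the server. Assume that all vectors $y(S)$ and all vectors in these regions have total rate at most $Y$, and put $B=Y\max_i\|e_i\|$.

Fix $V>0$ and start from $Q_1=0$. In block $\ell$, the server computes
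\begin{equation}\label{eq:values}
\lambda_{\ell,i}=V-\langle Q_\ell,e_i\rangle .
\end{equation}
It runs \texttt{FedSweep} with budget $1/\rho_N$ on the clients with $\lambda_{\ell,i}>0$, and idles for the rest of the block. If the delivered amounts are $z_{\ell,i}$, it sets $Q_{\ell+1}=Q_\ell+\sum_iz_{\ell,i}e_i$.

\begin{theorem}\label{thm:label}
Partition the blocks into consecutive frames of at most $H$ blocks. Let $x_\ell\in\cR_\ell$ be any joint design, possibly chosen with knowledge of future channels, whose uploads are exactly label-balanced over each frame. Let $m^*$ be its total number of uploads. The total number $m$ of uploads under \eqref{eq:values}, and their label divergence when $m>0$, satisfy
\[
m\ge\frac{m^*}{\kappa\rho_N}-\frac{MHB^2}{2V},\qquad
\chi^2\le\frac{2V}{m}+\frac{MB^2}{m^2}.
\]
\end{theorem}

\emph{Proof:} See Appendix \ref{app:label}. \done

Take $V=\sqrt M$, and suppose that $m^*=\Omega(M)$ and $H=o(\sqrt M)$. Then $m\ge(1-o(1))m^*/(\kappa\rho_N)$ and $\chi^2=O(M^{-1/2})$. For a static network, $H=1$ suffices. The guarantee concerns the data accumulated over all $M$ blocks, for example during one aggregation period. It does not assert balance within each block.

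\section{Numerical Values}\label{sec:num}

This section evaluates the bounds. No simulations were run. For $k\ge2$,
\[
a_k^2=\frac{\sqrt k-\sqrt{k-1}}{\sqrt k+\sqrt{k-1}}=\tanh\Big(\frac14\ln\frac k{k-1}\Big).
\]
Since $u-u^3/3\le\tanh u\le u$ for $u\ge0$, and $\sum_{j\ge1}j^{-3}/192<0.01$, we obtain
\[
0.99+\tfrac14\ln K\le\rho_K\le1+\tfrac14\ln K .
\]

\begin{table}[h]
\centering
\caption{Worst-case price of selection on PF networks}
\begin{tabular}{c|ccccccc}
\hline
$K$ & 2 & 5 & 10 & 20 & 100 & $10^3$ & $10^6$\\
\hline
$\rho_K$ & 1.172 & 1.400 & 1.573 & 1.747 & 2.149 & 2.725 & 4.452\\
\hline
\end{tabular}
\end{table}

With separate cells, both rules can run in all cells in parallel, so only the largest cell matters. The experiments in \cite{fedcote} place five clients on each of four standards. If each standard were a separate ideal PF cell, the price would be at most $\rho_5\approx1.40$.

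The price is unbounded in $N$ even for Shannon rates with equal bandwidth. Let $W=1$, $h=\sum_{i\le N}1/i$ and $f_i(u)=u\ln(1+1/(ihu))$. The bandwidths $1/(ih)$ give the total rate $\ln2$. Any $k$ clients that share the band equally obtain at most
\[
\frac1k\sum_{i\le k}\ln\Big(1+\frac k{ih}\Big)\le\int_0^1\ln\Big(1+\frac1{uh}\Big)du\le\frac{1+\ln(1+h)}h .
\]
The worst-case price of this model therefore lies between $\Omega(\log N/\log\log N)$ and $2\rho_N$.

\section{Conclusion}\label{sec:conc}

We have determined the worst-case cost of replacing resource allocation by client selection on PF networks. It equals $\rho_K\approx1+\frac14\ln K$, and no other utility-based scheduler of the class considered does as well. \texttt{FedSweep} attains this factor for weighted throughput from delivery measurements alone.

Several questions remain. First, our slotted bounds become sharp only for long uploads, and the exact price for uploads shorter than the averaging window is open. Second, the square-root network has correlated failures, and we do not claim that $\rho_N$ is attained under independent failures. Third, we have measured time, while energy may behave differently. Finally, some adaptivity of the network is necessary. A client tied to a fixed resource block and code rate may almost always fail although a wider block would serve it reliably, and no selection rule can repair that.

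\appendices

\section{Proof of Proposition \ref{prop:fair}}\label{app:fair}

(i) The restriction of $x$ to $S$ is feasible. First-order optimality of $y=y(S)$ gives $\sum_{i\in S}(x_i-y_i)/y_i\le0$.

(ii) Let $k=|S|$ and $\sum_iW_i\le W$. Monotonicity and concavity give
\[
\frac{f_i(W_i)}{f_i(W/k)}\le\max\Big\{1,\frac{kW_i}W\Big\}\le1+\frac{kW_i}W .
\]
Sum over $S$. The resulting inequality is linear in the benchmark rates, so it survives time-sharing.

(iii) Let $(y,z)$ be the PF rates of $S$ and of the other flows. Let $z'$ maximize $\sum_j\ln z'_j$ when $S$ is served at the rates $(x_i)_{i\in S}$. The vector $z$ remains feasible without the FL traffic, so the hypothesis implies $\sum_j\ln(z'_j/z_j)\ge-\gamma|S|$. First-order optimality on the joint region and $u-1\ge\ln u$ give
\[
\sum_{i\in S}\frac{x_i}{y_i}\le|S|-\sum_j\Big(\frac{z'_j}{z_j}-1\Big)\le(1+\gamma)|S|.
\]

(iv) Add \eqref{eq:fair} over the cells. \done

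\section{Proof of Theorem \ref{thm:upper}(b)}\label{app:upper}

Write $\E_t$ for expectation given the past and $S_t$, before $\omega_t$ is drawn. Put $\Lambda=\ln(2/\nu)$ and $\zeta_i(t)=(r_i(t)+\nu)/\theta_i(t)$. By \eqref{eq:theta}, $\theta_i(t)\in[\nu,1+\nu]$. Hence $0<\zeta_i(t)\le2/\nu$, and any two values of $\ln\theta_i$ differ by at most $\Lambda$.

\begin{lemma}\label{lem:pf}
For every scheduler, every client and every interval $I$ of slots,
\begin{gather}
\Big|\sum_{t\in I}\theta_i(t)-\sum_{t\in I}(r_i(t)+\nu)\Big|\le\nu^{-2},\label{eq:p1}\\
\zeta_i(t)\le1+3\nu+\frac{\ln\theta_i(t+1)-\ln\theta_i(t)}{\nu^2(1-2\nu)}.\label{eq:p2}
\end{gather}
Under $\PF$, every $x\in\cR$ also satisfies
\begin{equation}\label{eq:p3}
\sum_{i\in S_t}\frac{x_i}{\theta_i(t)}\le\E_t\sum_{i\in S_t}\zeta_i(t).
\end{equation}
\end{lemma}

\emph{Proof:} Summing \eqref{eq:theta} over $I$ gives \eqref{eq:p1}.

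For \eqref{eq:p2}, write $\zeta=\zeta_i(t)$, so that $\theta_i(t+1)/\theta_i(t)=1+\nu^2(\zeta-1)$. We have $\ln(1+u)\ge u-u^2$ for $u\ge-1/2$, and $(\zeta-1)^2\le2\zeta/\nu+1$. Therefore
\[
\nu^{-2}\big(\ln\theta_i(t+1)-\ln\theta_i(t)\big)\ge(1-2\nu)\zeta-(1+\nu^2).
\]
Rearrange, and use $(1+\nu^2)/(1-2\nu)\le1+3\nu$ for $\nu\le1/8$.

Finally, in every state the action of $\PF$ achieves at least the weighted mean delivery of the randomized rule that realizes $x$. Averaging over the state gives \eqref{eq:p3}. \done

Let $\tau=T^*(b)$ and $x=b/\tau$. Fix an integer $n$, and put $T_n=\min\{T,n\}$ and $k_t=|S_t|$. On each sample path, number the cohort so that $S_t=\{1,\ldots,k_t\}$ for $t<T_n$. Let $C_i\le T_n$ be the number of these slots in which $i$ is selected.

The inequality between arithmetic and geometric means gives
\[
\frac{a_i^2\theta_i(t)}{x_i}+\frac{x_i}{k_t\theta_i(t)}\ge\frac{2a_i}{\sqrt{k_t}} .
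\]
Summing over $i\le k_t$ and $t<T_n$ yields
\begin{equation}\label{eq:split}
2T_n\le\underbrace{\sum_{i=1}^K\frac{a_i^2}{x_i}\sum_{t<C_i}\theta_i(t)}_{X_1}
+\underbrace{\sum_{t<T_n}\frac1{k_t}\sum_{i\in S_t}\frac{x_i}{\theta_i(t)}}_{X_2}.
\end{equation}
Client $i$ delivers at most $b_i+1$. By \eqref{eq:p1}, on every path,
\begin{equation}\label{eq:X1}
X_1\le\rho_K\Big(\tau+\frac{1+\nu^{-2}+\nu T_n}{x_{\min}}\Big).
\end{equation}

The term $X_2$ does not depend on the numbering. The event $\{t<T_n\}$ and the set $S_t$ are known before $\omega_t$ is drawn. Thus \eqref{eq:p3} bounds $\E X_2$ by the expectation of $\sum_{t<T_n}k_t^{-1}\sum_{i\in S_t}\zeta_i(t)$.

To apply \eqref{eq:p2} to this sum, put $q_t=1/k_t$ and $q_{-1}=0$. The sequence $q_t$ is nondecreasing, and $q_t\le1/i$ while $i$ is selected. Summation by parts gives
\[
\sum_{t<C_i}q_t\ln\frac{\theta_i(t+1)}{\theta_i(t)}=\sum_{t<C_i}(q_t-q_{t-1})\ln\frac{\theta_i(C_i)}{\theta_i(t)}\le\frac\Lambda i\le4a_i^2\Lambda .
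\]
Since $4/(1-2\nu)\le6$, it follows that
\begin{equation}\label{eq:X2}
\E X_2\le(1+3\nu)\E T_n+6\rho_K\Lambda\nu^{-2}.
\end{equation}
Combine \eqref{eq:split}--\eqref{eq:X2}, and use $x_{\min}\le1\le\rho_K$ and $\Lambda\ge2$. This gives
\[
\Big(1-\frac{4\rho_K\nu}{x_{\min}}\Big)\E T_n\le\rho_K\Big(\tau+\frac{7\Lambda}{\nu^2x_{\min}}\Big).
\]
Letting $n\to\infty$ completes the proof. \done

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\subsection{Ideal Model}

By symmetry and strict concavity, PF gives each member of $S$ the rate $1/\sqrt{|S|}$. Since $a\in\cP$, we have $a^\top y(S)\le1$ for every $S$. Delivering the demands $a$ therefore takes time at least $a^\top a=\rho_N$, whereas $T^*(a)\le1$. This proves (a).

\subsection{Slotted Model}

Let $n_i(T)=\sum_{t<T}r_i(t)$.

\begin{lemma}\label{lem:lyap}
On the square-root network with an even-handed scheduler, every selection policy and every stopping time $T$ satisfy
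\[
\sqrt N\,\E[a^\top n(T)]\le(1+\delta)\E T+3N\nu^{-2}.
\]
\end{lemma}

\emph{Proof:} We use the potential
\[
\Psi(\theta)=\max_{g\in\cP}\Big\{g^\top\theta-\frac\nu2\|g\|^2\Big\}.
\]
It is the conjugate of a $\nu$-strongly convex function. Its gradient is therefore the unique maximizer $g=g(\theta)$, and this gradient is $1/\nu$-Lipschitz. On $[\nu,1+\nu]^N$,
\begin{equation}\label{eq:psi}
0\le\Psi(\theta)\le2\sqrt N,\qquad g^\top\theta\ge\Psi(\theta)\ge a^\top\theta-\nu\rho_N/2 .
\end{equation}

The set $\cP$ is invariant under permutations. Swapping two coordinates shows that $\theta_i<\theta_j$ implies $g_i\le g_j$. By uniqueness, $\theta_i=\theta_j$ implies $g_i=g_j$.

Take $g=g(\theta(t))$ and $u_i=\E_tr_i(t)$. Even-handedness now gives $(g_i-g_j)(u_i-u_j)\le0$ for all $i,j\in S_t$. Suppose $k=|S_t|\ge1$, and sum over all pairs. With $g\in\cP$ and \eqref{eq:sqrt}, we obtain
\begin{equation}\label{eq:cheb}
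\E_t[g^\top r(t)]\le\frac1k\Big(\sum_{i\in S_t}g_i\Big)\Big(\sum_{i\in S_t}u_i\Big)\le\frac{\sqrt k\sqrt{k/N}}k=\frac1{\sqrt N}.
\end{equation}
The final bound also holds when $S_t$ is empty.

Each coordinate of $r(t)+\nu\mathbf 1-\theta(t)$ lies in $[-1,1]$. Smoothness, \eqref{eq:theta} and \eqref{eq:psi} yield
\begin{align*}
\nu^{-2}\big(\Psi(\theta(t+1))-\Psi(\theta(t))\big)
&\le g^\top\big(r(t)+\nu\mathbf 1-\theta(t)\big)+\nu N/2\\
&\le g^\top r(t)-a^\top\theta(t)+2N\nu ,
\end{align*}
where we used $\sqrt N+\rho_N/2+N/2\le2N$. For bounded $T$, sum over $t<T$ and apply \eqref{eq:cheb}:
\[
\E\sum_{t<T}a^\top\theta(t)\le\big(N^{-1/2}+2N\nu\big)\E T+2\sqrt N\nu^{-2}.
\]
By \eqref{eq:p1}, $a^\top n(T)\le\sum_{t<T}a^\top\theta(t)+\sqrt N\nu^{-2}$. This proves the lemma for bounded $T$. Monotone convergence gives the general case. \done

For (b), the priority order $1,\ldots,N$ attains the rates $a/\sqrt N$, so $T^*(b)\le\tau$. At the completion time of any selection policy, $\sqrt N\,a^\top n(T)\ge\rho_N\tau$. Lemma \ref{lem:lyap} gives the claim.

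\subsection{Time to Accuracy}

We have $\nabla F(w)=w-\sum_ip_im_i$. An upload from client $i$ is equivalent to an observation of $m_i$ with unit Gaussian noise. All choices depend on $m$ only through earlier observations. Given the history, the $m_i$ are therefore independent Gaussians with variances $1/(1+n_i(T))$. Hence
\[
\E|\nabla F(\hat w)|^2\ge\E\sum_i\frac{p_i^2}{1+n_i(T)},
\]
with equality for the posterior mean.

Under fixed priorities, $n_i(T)$ is binomial with success probability $a_i/\sqrt N$. Thus $\E[1/(1+n_i(T))]\le\sqrt N/(a_iT)$. Since $\sum_ip_i^2/a_i=\rho_N/Z^2$, the first bound in (c) follows.

Under any selection policy, Jensen's inequality and the Cauchy--Schwarz inequality give
\[
\E\sum_i\frac{p_i^2}{1+n_i(T)}\ge\frac{(\sum_ip_i\sqrt{a_i})^2}{\sum_ia_i(1+\E n_i(T))}=\frac{\rho_N^2/Z^2}{\sqrt N+\E[a^\top n(T)]}.
\]
Lemma \ref{lem:lyap} gives the second bound. \done

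\section{Proof of Theorem \ref{thm:unique}}\label{app:unique}

Put $\varphi(y)=yU'(y)>0$. As in Appendix \ref{app:lower}, if $\lambda\ge0$ and $\lambda^\top y(S)\le1$ for all $S$, then the price is at least $\lambda^\top x$ for every $x\in\cR$. The examples below rescale the coordinates of a region by numbers $s_i>0$. We describe them in the normalized rates $u_i=y_i/s_i$, in which the scheduler maximizes $\sum_{i\in S}U(s_iu_i)$.

\subsection{Proof of Part (b)}

Suppose $\kappa_U<\infty$. Then $U(0)=-\infty$, so selected clients have positive rates. First-order optimality gives
\[
\sum_{i\in S}\varphi(y_i)\frac{x_i}{y_i}\le\sum_{i\in S}\varphi(y_i).
\]
The network is thus $\kappa_U$-fair, and Theorem \ref{thm:upper}(a) applies.

A client selected alone receives its largest feasible rate and finishes within time $T^*(b)$. Hence $\Pi_N(U)\le N$ for every $U$.

Now suppose $\kappa_U=\infty$, and fix $\varepsilon\in(0,1/2)$. Choose scales such that
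\begin{equation}\label{eq:scales}
s_iU'(\varepsilon s_i)\le\frac\varepsilon N\,s_jU'(s_j)\qquad\text{for all }i<j .
\end{equation}
The left side is $\varphi(\varepsilon s_i)/\varepsilon$, and the right side is $\varepsilon\varphi(s_j)/N$. If $\sup\varphi=\infty$, the scales can be chosen in increasing order of index. If $\inf\varphi=0$, they can be chosen in decreasing order.

Let the normalized region be the downward closure of the convex hull of the unit coordinate vectors and $(1-\varepsilon)\mathbf 1$. The scheduler's choice for $S$ has the form
\[
u_i=(1-\varepsilon)t_0+t_i\quad(i\in S),\qquad t_0+\sum_{i\in S}t_i=1,\qquad t_0,t_i\ge0 .
\]
Let $j=\max S$, and suppose that $u_i>\varepsilon$ for another member $i$.

If $t_i>0$, moving a little weight from $t_i$ to $t_j$ increases the utility, by \eqref{eq:scales} and $u_j\le1$. If $t_i=0$, then $(1-\varepsilon)t_0>\varepsilon$, so all members have normalized rates above $\varepsilon$. Moving weight from $t_0$ to $t_j$ then increases the utility at a rate of at least
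\[
\varepsilon s_jU'(s_j)-\sum_{l\in S\setminus\{j\}}s_lU'(\varepsilon s_l)>0 .
\]
Both cases contradict optimality. Therefore $\sum_iu_i\le1+N\varepsilon$ for every $S$. The region contains a point with coordinate sum $N(1-\varepsilon)$, so the price is at least $N(1-\varepsilon)/(1+N\varepsilon)$. Let $\varepsilon\to0$.

\subsection{Proof of Part (a)}

Take the normalized region $\cP$ with all scales equal. Every $U$-scheduler gives $u_i(S)=1/\sqrt{|S|}$ for $i\in S$. As in Appendix \ref{app:lower}, $\Pi_N(U)\ge\rho_N$. If $\varphi$ is constant, then $U$ is an affine image of the logarithm, and part (b) gives equality.

Suppose that $\varphi$ is not constant. Some point $z$ is then not a local maximum of $\varphi$. Indeed, if every point were a local maximum, the minimizers of $\varphi$ on any compact interval would form a nonempty, closed and relatively open set, so $\varphi$ would be constant. Thus there are points $z'$ arbitrarily close to $z$ with $\varphi(z')>\varphi(z)$.

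Keep the normalized region $\cP$, and set
\[
s_1=\cdots=s_{N-1}=s=z\sqrt N,\qquad s_N=s'=z'\sqrt N .
\]
By strict concavity, each of the finitely many vectors $u(S)$ tends to its symmetric value as $z'\to z$. We claim that $a^\top u(S)<1$ for every $S$ containing $N$, once $z'$ is close enough to $z$.

First let $N\in S\ne[N]$. Then $S$ is not an initial segment, and $a$ is strictly decreasing. The inequality is therefore strict at the symmetric value, and it remains strict nearby.

Next let $S=[N]$. By symmetry, $u(S)=(u,\ldots,u,v)$. Near the symmetric value, only the total-rate constraint is active. Hence
\[
(N-1)u+v=\sqrt N,\qquad sU'(su)=s'U'(s'v).
\]
If $v\le1/\sqrt N$, then $u\ge1/\sqrt N$, and
\[
s'U'(s'v)\ge\sqrt N\varphi(z')>\sqrt N\varphi(z)\ge sU'(su),
\]
a contradiction. So $v>1/\sqrt N$. Now $a^\top u(S)=(\sqrt N-v)/\sqrt{N-1}+a_Nv$. This expression equals one at $v=1/\sqrt N$ and is strictly decreasing in $v$. The claim follows.

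For sets without $N$, we still have $a^\top u(S)\le1$ and $u_N(S)=0$. Increasing the last coordinate of $a$ slightly thus gives a vector $\lambda$ with $\lambda^\top u(S)\le1$ for all $S$ and $\lambda^\top a>\rho_N$. Hence $\Pi_N(U)>\rho_N$. \done

\section{Proof of Theorem \ref{thm:sweep}(b)}\label{app:sweep}

Let $\lambda_{\min}=\min_{i\in\cK}\lambda_i$. We have $2\nu\lambda_{\min}\le v_i\le5/4$, so each deduction $d_i=\bar v/v_i$ is at most $1/(\nu\lambda_{\min})\le\nu n$. The total deduction from a client is therefore at most $(1+\nu)n$. Lemma \ref{lem:key}, with one time unit per epoch, shows that there are at most $(1+\nu)\rho_Kn$ epochs.

Fix $x\in\cR$ and an epoch with selected set $S$. Bars on $\theta_i$ and $\zeta_i$ denote averages over this epoch. Since $J\ge\nu^{-4}$, inequalities \eqref{eq:p1} and \eqref{eq:p2} give
\[
\bar\theta_i\le\bar r_i+2\nu,\qquad
\bar\zeta_i\le1+3\nu+\tfrac43\nu^2\ln(2/\nu)\le1+4\nu .
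\]
Define
\[
\xi=\frac1J\sum_t\sum_{i\in S}\big(\E_t\zeta_i(t)-\zeta_i(t)\big),
\]
where $t$ ranges over the epoch. Each sum $\sum_{i\in S}\zeta_i(t)$ lies in $[0,2K/\nu]$, so its conditional variance is at most $(K/\nu)^2$. Given the history before the epoch, it follows that $\E|\xi|\le K/(\nu\sqrt J)\le K\nu$.

Jensen's inequality and \eqref{eq:p3} give
\[
\sum_{i\in S}\frac{x_i}{\bar r_i+2\nu}\le\frac1J\sum_t\sum_{i\in S}\frac{x_i}{\theta_i(t)}\le(1+4\nu)|S|+|\xi| .
\]
Multiply by $\bar v$, as in \eqref{eq:dual}:
\[
\sum_{i\in S}\lambda_ix_id_i\le(1+4\nu)\sum_{i\in S}v_i+\tfrac54|\xi|\le\sum_{i\in S}\lambda_i\bar r_i+7K\nu+\tfrac54|\xi| .
\]
Sum over the epochs. Every client's deductions total at least $n$, so
\[
n\lambda^\top x\le\frac{\E[\text{collected value}]}J+(1+\nu)\rho_Kn\cdot\tfrac{33}4K\nu .
\]
Since $\frac{33}4(1+\nu)\le10$, the claim follows. \done

\section{Proof of Theorem \ref{thm:label}}\label{app:label}

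Write $Dx=\sum_ix_ie_i$, so that $\|Dz_\ell\|\le B$ and $\|Dx_\ell\|\le B$. By Theorem \ref{thm:sweep}(a), each sweep fits in its block. Clients of nonpositive value are not selected, and omitting them can only raise the benchmark's value. Hence
\begin{equation}\label{eq:oracle}
\lambda_\ell^\top z_\ell\ge\max\Big\{0,\frac{\lambda_\ell^\top x_\ell}{\kappa\rho_N}\Big\}.
\end{equation}
Expanding $\|Q_{\ell+1}\|^2$ and summing over the blocks gives
\begin{equation}\label{eq:drift}
\sum_\ell\lambda_\ell^\top z_\ell=Vm-\sum_\ell\langle Q_\ell,Dz_\ell\rangle\le Vm-\frac12\|Q_{M+1}\|^2+\frac{MB^2}2 .
\end{equation}
The left side is nonnegative, so $\|Q_{M+1}\|^2\le2Vm+MB^2$. Since $\chi^2=\|Q_{M+1}\|^2/m^2$, this proves the second bound.

Consider a frame of $h\le H$ blocks that starts at $\ell_0$. The vectors $Dx_\ell$ sum to zero over the frame, so
\[
\sum_{\ell\in\text{frame}}\langle Q_\ell,Dx_\ell\rangle=\sum_{\ell\in\text{frame}}\langle Q_\ell-Q_{\ell_0},Dx_\ell\rangle\le\frac{h(h-1)}2B^2 .
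\]
Therefore $\sum_\ell\lambda_\ell^\top x_\ell\ge Vm^*-M(H-1)B^2/2$. Combining this with \eqref{eq:oracle}, \eqref{eq:drift} and $\kappa\rho_N\ge1$ yields
\[
Vm\ge\frac{Vm^*}{\kappa\rho_N}-\frac{MHB^2}2 ,
\]
which is the first bound. \done

\end{document}
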